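# A Sharp Trajectory-Based Small-Gain Theorem for Fixed-Time Stability of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when fixed-time input-to-state stability (FxT ISS) estimates for subsystems guarantee fixed-time stability (FxTS) of their interconnection. We consider finite or countable networks in which each subsystem has finitely many neighbors and satisfies a max-form trajectory estimate, with arbitrary nonlinear gains and possible overshoot. No Lyapunov functions are assumed. For infinite networks, the overshoots and composed gains must have a common class $\mathcal K_\infty$ bound. Provided that some network satisfies the given estimates, we prove that all such networks are FxTS, equivalently FxT ISS, if and only if the small-gain condition holds and an explicit supremum $\Lambda$ of sums of passage times is finite. The worst-case settling time then lies between $\Lambda$ and $4\Lambda$, whatever the size of the network. For finite networks the test reduces to one scalar series per subsystem. We apply the results to diagonally dominant feedback optimization problems.

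## I. Introduction

A fixed-time stable system reaches its equilibrium before a deadline that does not depend on the initial state [1]. Fixed-time input-to-state stability (FxT ISS) extends this property to systems with inputs [2]. When such systems are connected, one needs to know whether the network still has a deadline, and how that deadline changes as the network grows.

For asymptotic stability, interconnections are handled by the nonlinear small-gain theorem [3] and its versions for finite [4] and infinite networks [5], [6]. Sufficient conditions for finite-time stability appear in [7], [8], and for infinite networks in [9]. For fixed-time stability (FxTS), Tang, Krstic and Poveda [10] proved a small-gain theorem for two subsystems. It requires FxT ISS Lyapunov functions, and gains majorized by sums of powers or their inverses. Their sequel [11] adds inputs and enlarges the class of gains. It leaves open how the settling time depends on the subsystems [11, Remark 2]. Discrete-time counterparts are given in [12]. The closest trajectory-based result is that of Zimenko, Efimov, Polyakov and Ping [13]. As discussed in [10], [11], it is a sufficient condition with extra requirements on the settling-time functions and on several auxiliary functions.

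The main contribution of this paper is a necessary and sufficient condition that uses only the trajectory estimates of the subsystems, written in max form. The small-gain condition alone is not enough in this setting. We identify the missing quantity $\Lambda$ and show that it equals the worst-case settling time up to a factor of four. The result covers finite networks, as well as countable networks with finite neighborhoods and uniformly bounded overshoots and composed gains. Necessity refers to the class of networks satisfying the given estimates: when this class is nonempty and the test fails, we construct a member that is not FxTS. The main theorems of [10], [11] follow as a special case.

Three examples show effects that cannot occur under the hypotheses of [10], [11]. FxTS can fail for arbitrarily small linear gains. Any constant-factor overshoot limits how closely the loop gain may approach the identity. An infinite cascade can require a summability condition even without overshoot. We also obtain a settling-time bound for diagonally dominant feedback optimization that is independent of the number of plants.

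Section II fixes the definitions. Section III contains the main results and examples, Section IV treats feedback optimization, and Section V concludes. Technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notation

The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. For $\rho\in\mathcal K_\infty$ and $k\in\mathbb Z$, $\rho^k$ is the $k$-th iterate. The supremum of an empty set is $0$, and $\lfloor s\rceil^a=|s|^a\operatorname{sgn}(s)$.

A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}^{\rm FxT}$ if:

- $\beta(\cdot,0)\in\mathcal K$ and each $\beta(\cdot,t)$ is nondecreasing;
- each $\beta(r,\cdot)$ decreases strictly until it reaches zero at a time $T(r)$, and then stays zero;
- the settling-time function $T$ is bounded.

The monotonicity requirements are a normalization, since any $\beta$ in the class used in [10] is majorized by $(1+e^{-t})\max_{s\le r}\beta(s,t)$.

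We write $\Psi\in\mathcal K_\infty^{\rm FxT}$ if $\Psi(s)=as^p+bs^q$ with $a,b>0$ and $0<p<1<q$. The solution of $\dot s=-\Psi(s)$, $s(0)=r$, is denoted by $\phi_\Psi(r,t)$. It is of class $\mathcal{KL}^{\rm FxT}$.

### B. Passage times

For $\beta\in\mathcal{KL}^{\rm FxT}$ and $y,z>0$, let $\tau^0(y,z)=\min\{t\ge0:\beta(y,t)\le z\}$. A trajectory estimate can be restarted at intermediate levels, so we define the *passage time*

$$
\tau(y,z)=\inf\Big\{\sum_{k=1}^K\tau^0(r_{k-1},r_k):\ y=r_0>r_1>\dots>r_K=z\Big\}
$$

for $y>z>0$, and set $\tau(z,z)=0$. Note that $\tau(y,z)\le\tau^0(y,z)\le T(y)$.

**Lemma 1.** The passage time does not decrease when $[z,y]$ is enlarged, satisfies $\tau(y,z)\le\tau(y,r)+\tau(r,z)$ for $z\le r\le y$, and is left-continuous in $y$. □

*Proof.* The first two claims follow by truncating and concatenating chains.

We have $\beta(y,t)>z$ for $t<\tau^0(y,z)$ and $\beta(y,t)<z$ for $t>\tau^0(y,z)$. Both inequalities persist under small changes of $(y,z)$, so $\tau^0$ is continuous.

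Fix $z$, let $\sigma=\tau(\cdot,z)$, and let $\sigma^-$ be its left limit, with $\sigma^-(z)=0$. Suppose $\sigma\ne\sigma^-$. Since $\sigma$ is bounded and monotone, $\sigma-\sigma^-$ attains its maximum at finitely many points. Let $y$ be the smallest of them. Take $y_n\uparrow y$ and chains from $y_n$ to $z$ whose sums tend to $\sigma^-(y)$. Along a subsequence, their second points converge to some $b\in[z,y]$, and

$$\sigma^-(y)\ge\tau^0(y,b)+\sigma^-(b).$$

If $b<y$, then also $\sigma(y)\le\tau^0(y,b)+\sigma(b)$. The jump at $b$ is then at least the jump at $y$, a contradiction. If $b=y$, then $\tau^0(y,y)=0$, and $\sigma(y)\le\tau^0(y,y_n)+\sigma(y_n)\to\sigma^-(y)$ is again a contradiction. ∎

### C. Fixed-time stability and fixed-time ISS

Let $\mathcal I=\{1,\dots,N\}$ or $\mathcal I=\{1,2,\dots\}$, and consider the network

$$
\dot x_i=f_i\big(x_i,(x_j)_{j\in\mathcal N_i},u_i\big),\qquad x_i\in\mathbb R^{n_i},\quad i\in\mathcal I. \tag{1}
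$$

Each $\mathcal N_i\subset\mathcal I\setminus\{i\}$ is finite, and each $f_i$ is continuous and vanishes at the origin. We put $|x|=\sup_i|x_i|$ and consider measurable inputs with $|u|_\infty=\sup_i\operatorname{ess\,sup}_t|u_i(t)|<\infty$.

A solution on $[0,t^*)$ has locally absolutely continuous components satisfying (1) almost everywhere, and $|x(t)|$ is bounded on compact subintervals. Uniqueness is not assumed.

**Definition 1.** Network (1) is *FxT ISS* if there are $\beta\in\mathcal{KL}^{\rm FxT}$ and $\varrho\in\mathcal K$ such that every solution satisfies

$$|x(t)|\le\beta(|x(0)|,t)+\varrho(|u|_\infty)$$

on its domain. It is *FxTS* if this holds for $u=0$. □

For finite networks the bound implies forward completeness. For infinite networks, existence and continuation of solutions are separate questions that we do not study. The definition of FxT ISS in [10], [11] also asks for a continuous settling-time function. Theorem 2 provides this for finite networks.

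## III. Main Results

### A. Analysis

Fix the *data*: the sets $\mathcal N_i$, functions $\beta_i\in\mathcal{KL}^{\rm FxT}$, and gains $\gamma_{ij}\in\mathcal K_\infty$ for $j\in\mathcal N_i$. Let $T_i$ and $\tau_i$ be the settling and passage times of $\beta_i$. Define the gain operator by $\Gamma_i(z)=\max_{j\in\mathcal N_i}\gamma_{ij}(z_j)$.

**Assumption 1.** There are continuous functions $V_i:\mathbb R^{n_i}\to\mathbb R_{\ge0}$ and $\underline\alpha,\overline\alpha,\chi\in\mathcal K_\infty$ such that, for every $i$:

1. $\underline\alpha(|x_i|)\le V_i(x_i)\le\overline\alpha(|x_i|)$ for all $x_i$.
2. For all continuous signals $x_j$, $j\in\mathcal N_i$, and all inputs $u_i$, every solution of subsystem $i$ satisfies
$$
v_i(t)\le\max\Big\{\beta_i(v_i(0),t),\ \max_{s\in[0,t]}g_i(s),\ \chi(|u_i|_\infty)\Big\}, \tag{2}
$$
where $v_j=V_j(x_j)$ and $g_i=\Gamma_i(v)$. □

A network satisfying Assumption 1 is called *admissible*. The functions $V_i$ only measure the size of the state and need not decrease. One may take $V_i=|x_i|$.

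The *worst-case settling time* $T^*$ is the supremum of $\sup\{t:x(t)\ne0\}$ over all admissible networks and all their solutions with $u=0$.

A *walk* of length $K\ge0$ is a sequence $\pi=(i_0,\dots,i_K)$ with $i_{n-1}\in\mathcal N_{i_n}$. Its gain is $\gamma_\pi=\gamma_{i_Ki_{K-1}}\circ\dots\circ\gamma_{i_1i_0}$, or the identity if $K=0$. We use the small-gain condition of [4],

$$
\text{no bounded nonzero } z\in\mathbb R_{\ge0}^{\mathcal I}\text{ satisfies }\Gamma(z)\ge z\text{ componentwise}, \tag{SG}
$$

and the uniformity condition

$$
\text{some }\omega\in\mathcal K_\infty\text{ satisfies }\gamma_\pi\le\omega\text{ and }\beta_i(\cdot,0)\le\omega\text{ for all }\pi\text{ and }i. \tag{U}
$$

For finite networks, (SG) says that all cycle gains are below the identity, and it implies (U). See Lemma 3.

**Definition 2.** A *descent* is a finite sequence of *stages* $(i_n,y_n,z_n)$, $n=0,\dots,K$, such that $(i_0,\dots,i_K)$ is a walk, $0<z_n\le y_n$, and

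$$
y_n\le\gamma_{i_ni_{n-1}}(z_{n-1})\qquad(n\ge1). \tag{3}
$$

It is *strict* if all inequalities (3) are strict. Its *cost* is $\sum_n\tau_{i_n}(y_n,z_n)$. We denote by $\Lambda$ the supremum of the costs of all descents, and by $\Lambda_R$ the supremum over those with all $y_n\le R$. □

A descent describes a chain of waiting. Subsystem $i_n$ may remain at level $y_n$ until its predecessor falls to $z_{n-1}$, and may then take time $\tau_{i_n}(y_n,z_n)$ to fall to $z_n$. By (3),

$$
y_{n'}\le\gamma_{(i_n,\dots,i_{n'})}(z_n)\qquad(n<n'). \tag{4}
$$

**Theorem 1.** Suppose that at least one admissible network exists. If $\mathcal I$ is infinite, suppose also that (U) holds. Then the following are equivalent:

1. Every admissible network is FxT ISS.
2. Every admissible network is FxTS.
3. Condition (SG) holds and $\Lambda<\infty$.

Moreover, under (SG),

$$
\Lambda\le T^*\le4\Lambda. \tag{5}
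$$

□

*Proof.* Item 1 implies item 2. Steps 1–3 show that item 3 implies item 1 and $T^*\le4\Lambda$. Steps 4 and 5 prove the lower bound and that item 2 implies item 3.

Let $m_i^n(r)$ be the supremum of $\gamma_\pi(r)$ over walks of length at least $n$ ending at $i$. Under (SG), Lemma 3 gives (U) and

$$
m^{n+1}(r)=\Gamma(m^n(r)),\qquad m_i^n(r)\downarrow0\quad(n\to\infty). \tag{6}
$$

*Step 1: Boundedness.* Assume item 3 and fix a solution of an admissible network. Put

$$\mu=\chi(|u|_\infty),\qquad b=\max\{\omega(\sup_iv_i(0)),\mu\},\qquad R=\omega(b).$$

Let $\bar v_i$ be the maximum of $v_i$ on a compact interval $[0,t_1]$ in the domain. By (2), $\bar v_i\le\max\{b,\Gamma_i(\bar v)\}$. Iteration gives $\bar v_i\le\max\{R,m_i^n(\sup_j\bar v_j)\}$ for every $n$. By (6), $v_i(t)\le R$ for all $i$ and $t$.

*Step 2: Two recursions.* For $z>0$, define

$$
t_i(z)=\sup\{t:v_i(t)>z\},\qquad d_i(z)=\sup\{t:g_i(t)>z\}=\max_{j\in\mathcal N_i}t_j(\gamma_{ij}^{-1}(z)).
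$$

These functions take values in $[0,\infty]$ and are nonincreasing and right-continuous. Also, $t_i(z)=0$ for $z\ge R$. Lemma 2 gives

$$
t_i(z)\le\max\{t_i(y),d_i(z)\}+\tau_i(y,z)\qquad(y\ge z\ge\mu), \tag{7}
$$

the case $y=z$ being trivial.

Let $A_i(z)$ be the supremum of the costs of descents that have all $y_n\le R$ and end with a stage $(i,\cdot,z)$. For $z\le y\le R$ and $j\in\mathcal N_i$, using $(i,y,z)$ alone or appending it to a descent gives

$$
\tau_i(y,z)\le A_i(z),\qquad A_j(\gamma_{ij}^{-1}(y))+\tau_i(y,z)\le A_i(z). \tag{8}
$$

*Step 3: The upper bound.* We prove by induction on $n$ that, for all $i$ and $z>0$,

$$
z\ge\max\{m_i^0(\mu),m_i^n(R)\}\quad\Longrightarrow\quad t_i(z)\le4A_i(z). \tag{9}
$$

The conclusion holds whenever $z\ge R$, which covers $n=0$. Let $n\ge1$ and let $z<R$ satisfy the premise. Write $A=A_i(z)$, $\sigma=\tau_i(\cdot,z)$ and $P=\sigma(R)$. Lemma 2 and (8) give $0<P\le A$.

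For $y\in[z,R]$ and $j\in\mathcal N_i$, (6) gives $\gamma_{ij}^{-1}(y)\ge\max\{m_j^0(\mu),m_j^{n-1}(R)\}$. The induction hypothesis and (8) therefore yield

$$
d_i(y)\le4A-4\sigma(y)\qquad(z\le y\le R). \tag{10}
$$

Now choose levels at which the remaining passage time is halved:

$$r_k=\max\{y\in[z,R]:\sigma(y)\le2^{-k}P\}.$$

The maxima exist by Lemma 1. We have $r_0=R$, and $r_k\downarrow z$ because $\sigma>0$ on $(z,R]$. For $k\ge1$ we have $r_k<R$, so we may let $y\downarrow r_k$ in (10). Together with monotonicity of $\tau_i$, this gives

$$d_i(r_k)\le4A-4\cdot2^{-k}P,\qquad\tau_i(r_{k-1},r_k)\le\sigma(r_{k-1})\le2\cdot2^{-k}P.$$

We claim that $t_i(r_k)\le4A-2\cdot2^{-k}P$ for all $k$. This holds for $k=0$, since $t_i(R)=0$. If it holds for $k-1$, then both entries of the maximum in (7), applied to $(r_{k-1},r_k)$, are at most $4A-4\cdot2^{-k}P$. Hence it holds for $k$. Letting $k\to\infty$ proves (9).

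Since $m_i^0(\mu)\le\omega(\mu)$, (6) and (9) imply

$$
v_i(t)\le\omega(\mu)\qquad\text{for all }i\text{ and all }t\ge4\Lambda_R. \tag{11}
$$

In particular, $T^*\le4\Lambda$. Step 1 and (11) give FxT ISS with

$$
\beta(r,t)=(\underline\alpha^{-1}\circ\omega^2\circ\overline\alpha)(r)\,\max\Big\{0,\,2-\frac t{4\Lambda}\Big\},\qquad\varrho=\underline\alpha^{-1}\circ\omega\circ\chi. \tag{12}
$$

*Step 4: The lower bound.* Assume (SG). Given a descent and $\delta\in(0,1)$, keep its first stage and replace the others, in order, by

$$y_n'=(1-\delta)\min\{y_n,\gamma_{i_ni_{n-1}}(z_{n-1}')\},\qquad z_n'=\min\{z_n,y_n'\}.$$

The new descent is strict. As $\delta\to0$, $y_n'$ tends to $y_n$ from below, and $z_n'=z_n$ eventually if $z_n<y_n$. By Lemma 1 the costs converge. Thus $\Lambda$ is also the supremum over strict descents.

By (4) and Lemma 3, the intervals $[z_n,y_n]$ that one descent assigns to a node are disjoint. Lemma 5, applied to one strict descent with weight $\kappa_1\uparrow1$, now gives $T^*\ge\Lambda$.

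*Step 5: Necessity.* If (SG) fails, Lemma 4 gives an admissible network with a nonzero equilibrium. It remains to find a single admissible network that is not FxTS when (SG) holds and $\Lambda=\infty$.

For an integer $L\ge1$, call a stage $(i,y,z)$ *$L$-central* if $i\le L$ and $[z,y]$ meets $[1/L,L]$. If stages $n<n'$ of a descent are both $L$-central, then (4) gives

$$1/L\le\max_{i\le L}m_i^{n'-n}(L).$$

By (6), the number of $L$-central stages is bounded independently of the descent. Each costs at most $\max_{i\le L}\sup T_i$. Deleting them therefore removes a bounded cost and leaves a bounded number of descents. Hence there are strict descents of arbitrarily large cost with no $L$-central stage.

Choose inductively $L_1<L_2<\cdots$ and strict descents $\mathcal D_m$ of cost at least $4^m$ with no $L_m$-central stage. Take $L_{m+1}$ so large that all stages of $\mathcal D_1,\dots,\mathcal D_m$ have nodes at most $L_{m+1}$ and intervals inside $[1/L_{m+1},L_{m+1}]$. At each node, the resulting intervals are disjoint and locally finite in $(0,\infty)$.

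Lemma 5 with $\kappa_m=3^{-m}$ gives one admissible network that has, for each $m$, a solution with settling time at least $(4/3)^m$. This network is not FxTS. ∎

Restarting an ISS estimate, as in (7), is the classical method of [3], and iterating the gain operator follows [4], [5]. The geometric choice of levels in Step 3 adapts the doubling strategy of online algorithms [14], which also yields the factor four in online bidding. Here the doubling acts on passage times, and (8) prevents the factor from compounding along a walk.

For finite networks, $\Lambda$ can be estimated one node at a time. If $i$ lies on a cycle, let $\rho_i$ be the pointwise maximum of the gains of the simple cycles from $i$ to $i$, and define

$$
S_i=\sum_{k\in\mathbb Z}\tau_i\big(\rho_i^k(1),\rho_i^{k+1}(1)\big). \tag{13}
$$

Otherwise, let $S_i=\sup\tau_i$, which is finite.

**Theorem 2.** Let $\mathcal I$ be finite, let (SG) hold, and suppose that an admissible network exists. Then

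$$\tfrac12\max_iS_i\le\Lambda\le\sum_iS_i.$$

Hence all admissible networks are FxTS, equivalently FxT ISS, if and only if all the series (13) converge. If they converge and $T_i(0^+)=0$ for every $i$, the function $\beta$ in Definition 1 can be chosen with a continuous settling-time function. □

*Proof.* A node on no cycle occurs at most once in a descent, so it contributes at most $S_i$. One-stage descents show that $\Lambda\ge S_i$ for such a node.

Let $i$ lie on a cycle and put $a_k=\rho_i^k(1)$. Since $\rho_i(s)<s$ for $s>0$, the bands $[a_{k+1},a_k]$ cover $(0,\infty)$. By Lemma 1, a stage $(i,y,z)$ costs at most the sum of $\tau_i(a_k,a_{k+1})$ over the bands meeting $(z,y)$.

If band $k$ meets $(z,y)$, then $z<a_k$. By (4) and Lemma 3, every later stage $(i,y',z')$ has $y'\le\rho_i(z)<a_{k+1}$. Thus each band is counted at most once, which proves the upper bound.

For the lower bound, follow the stage $(i,a_k,a_{k+1})$ by stages with $y=z$ around a cycle attaining $\rho_i(a_{k+1})=a_{k+2}$. Continue with $(i,a_{k+2},a_{k+3})$, and so on. This shows that the even and the odd terms of (13) each sum to at most $\Lambda$.

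Finally, only bands with $a_{k+1}<R$ contribute to $\Lambda_R$, and a node on no cycle contributes at most $T_i(R)$. Under the last hypotheses, $\Lambda_R\to0$ as $R\to0$. In Step 1 above, either $R=\omega(\mu)$, so that the bound in (11) holds for all $t\geq 0$, or $R\le\omega^2(\overline\alpha(|x(0)|))$. We may therefore replace $4\Lambda$ in (12) by a bounded, continuous, nondecreasing majorant of $r\mapsto4\Lambda_{\omega^2(\overline\alpha(r))}$ that vanishes at zero. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, suppose that $\gamma_\pi(s)\le C\lambda^Ks$ for every walk of length $K$, where $0<\lambda<1$. Suppose also that

$$D=\sum_{k\in\mathbb Z}\sup_i\tau_i(2^{k+1},2^k)<\infty.$$

Then every admissible network is FxT ISS, and $T^*\le4n_0D$ for any integer $n_0\ge1$ with $C\lambda^{n_0}\le1/2$. □

*Proof.* If a bounded $z\ge0$ satisfies $z\le\Gamma(z)$, then $z_i\le C\lambda^K\sup_jz_j$ for all $K$. So (SG) holds.

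If the open intervals of stages $n<n'$ both meet $[2^k,2^{k+1}]$, then (4) gives $2^k<C\lambda^{n'-n}2^{k+1}$, so $n'-n<n_0$. Each dyadic band is therefore counted at most $n_0$ times, and $\Lambda\le n_0D$. ∎

**Remark 1.** The main theorems of [10], [11] are contained in Theorem 2. They concern two subsystems with Lyapunov functions satisfying

$$V_i\ge\max\{g_i,\chi(|u_i|)\}\ \Longrightarrow\ \dot V_i\le-\Psi_i(V_i),\qquad\Psi_i\in\mathcal K_\infty^{\rm FxT},$$

and their hypotheses imply (SG). The comparison principle gives (2) with $\beta_i=\phi_{\Psi_i}$. Then $\tau_i(y,z)=\int_z^yds/\Psi_i(s)$, and (13) telescopes to $\int_0^\infty ds/\Psi_i(s)<\infty$. The power structure of the gains is not used. □

**Remark 2.** A particular admissible network may be FxTS although the test fails. Theorem 1 says that this cannot be deduced from the data. Our counterexamples have scalar subsystems and continuous, possibly nonsmooth, functions $V_i$. An estimate in sum form can be converted to (2) using $a+b\le\max\{(1+1/\varepsilon)a,(1+\varepsilon)b\}$, but we then claim only sufficiency. We do not claim that the constant four is optimal. □

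### B. Examples

**Example 1 (small gains do not suffice).** Consider

$$\dot x_i=-\lfloor x_i\rceil^{1/2}-\frac{\lfloor x_i\rceil^2}{1+|x_{3-i}|},\qquad i=1,2.$$

Fix $\varepsilon\in(0,1)$ and put $G=\varepsilon\max_{[0,t]}|x_{3-i}|$. The quantity $|x_i|$ is nonincreasing. The second term brings it down to $\max\{G,1\}$ within time $(1+G/\varepsilon)/\max\{G,1\}\le1+1/\varepsilon$. The first term brings it from any level $r$ to zero within time $2\sqrt r$. Hence (2) holds with $V_i=|x_i|$, gains $\varepsilon s$, and

$$\beta_i(r,t)=r\max\{0,2-t/\hat T(r)\},\qquad\hat T(r)=\min\{2\sqrt r,\,3+1/\varepsilon\}.$$

Both subsystems are thus FxT ISS with arbitrarily small linear gain. However, on the diagonal $x_1=x_2\ge1$ we have $\dot x_1\ge-2x_1$, so the interconnection is not FxTS.

In the next two examples $\Psi(s)=as^p+bs^q$ is of class $\mathcal K_\infty^{\rm FxT}$. The decoupled network $\dot x_i=-\operatorname{sgn}(x_i)\Psi(|x_i|)$ is admissible in both.

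**Example 2 (overshoot).** Consider a finite network satisfying (SG), with $\beta_i(r,t)=\phi_\Psi(Mr,t)$ and $M>1$. For $y>z$ we have $\tau_i(y,z)=\int_z^{My}ds/\Psi(s)$. With $a_k=\rho_i^k(1)$,

$$S_i=\int_0^\infty\frac{ds}{\Psi(s)}+\sum_{k\in\mathbb Z}\int_{a_k}^{Ma_k}\frac{ds}{\Psi(s)}.$$

So all admissible networks are FxTS exactly when

$$
\sum_{k\ge0}\big(a_k^{1-p}+a_{-k}^{1-q}\big)<\infty \tag{14}
$$

at every node on a cycle.

For instance, take two subsystems with $\gamma_{12}(s)=s$ and $\gamma_{21}^{-1}(s)=s+s^\lambda$, where $\lambda>0$. These gains belong to the classes used in [10], and $a_k=a_{k+1}+a_{k+1}^\lambda$. As $k\to\infty$:

- If $\lambda>1$, then $a_{-k}\ge2^k$ and $a_k^{1-\lambda}/k\to\lambda-1$.
- If $\lambda<1$, then $a_k\le2^{-k}$ and $a_{-k}^{1-\lambda}/k\to1-\lambda$.
- If $\lambda=1$, both sequences are geometric.

The two limits follow by taking successive differences. Thus (14) holds if and only if

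$$2-q<\lambda<2-p.$$

This window is the same for every $M>1$, whereas for $M=1$ every $\lambda>0$ is allowed.

**Example 3 (an infinite cascade).** Let $\beta_i=\phi_\Psi$ for all $i\ge1$ and $\mathcal N_1=\emptyset$. For $i\ge2$, let $\mathcal N_i=\{i-1\}$ and $\gamma_{i,i-1}(s)=\sqrt{\varepsilon_is}$, where $1\ge\varepsilon_i\downarrow0$.

Condition (SG) follows by induction on $i$. Since $\gamma_{i,i-1}(s)\le\max\{\varepsilon_i,s\}$, every walk gain is at most $\max\{1,s\}$. Moreover, each interval $[0,\delta]$ is invariant under all but finitely many gains. Hence $\sup_\pi\gamma_\pi(s)\to0$ as $s\to0$, and (U) holds.

Put $\Theta(r)=\int_0^rds/\Psi(s)$. In any descent $y_n\le\max\{\varepsilon_{i_n},z_{n-1}\}$, so

$$\sum_n\big(\Theta(y_n)-\Theta(z_n)\big)\le\Theta(\infty)+\sum_i\Theta(\varepsilon_i).$$

Conversely, the stages $(i,\varepsilon_i/2,\varepsilon_i/4)$, $i=1,\dots,K$, form a descent. Both $\Theta(\varepsilon_i)$ and the cost of the $i$-th stage are comparable to $\varepsilon_i^{1-p}$. Therefore all admissible cascades are FxTS if and only if $\sum_i\varepsilon_i^{1-p}<\infty$.

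## IV. Fixed-Time Feedback Optimization over Networks

We now extend the scheme of [10, Section IV] to $N$ plants $\dot x_i=f_i(x_i,u_i)$, with continuous $f_i$, that are known only through trajectory estimates.

**Assumption 2.** There are matrices $P_i$, a constant $\ell>0$ and $\beta\in\mathcal{KL}^{\rm FxT}$ such that, for every constant $\bar u$ and every continuous input, $f_i(P_i\bar u,\bar u)=0$ and

$$|x_i(t)-P_i\bar u|\le\max\Big\{\beta(|x_i(0)-P_i\bar u|,t),\ \ell\max_{s\le t}|u_i(s)-\bar u|\Big\}.$$

The passage time of $\beta$ satisfies $D_\beta=\sum_{k\in\mathbb Z}\tau(2^{k+1},2^k)<\infty$. □

The last condition holds for $\beta(r,t)=\phi_\Psi(Mr,t)$ with any $M\ge1$.

The goal is to minimize

$$\sum_i\Big(\tfrac12x_i^\top Q_ix_i+b_i^\top x_i\Big)+\tfrac12u^\top Wu+c^\top u$$

subject to $x_i=P_iu_i$, where $Q_i\succeq0$ and $W\succ0$ has blocks $W_{ij}$. Let $u^*$ be the minimizer. We use the controller of [10] at each node:

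$$
\dot u_i=-\frac{\mathcal F_i}{|\mathcal F_i|^{\xi_1}}-\frac{\mathcal F_i}{|\mathcal F_i|^{\xi_2}},\qquad\mathcal F_i=P_i^\top(Q_ix_i+b_i)+\sum_jW_{ij}u_j+c_i.
$$

Here $\xi_1\in(0,1)$, $\xi_2<0$, and $\dot u_i=0$ when $\mathcal F_i=0$.

**Theorem 3.** Let Assumption 2 hold. Suppose that $0\prec\underline wI\preceq W_{ii}\preceq\overline wI$ and

$$\ell\|P_i^\top Q_i\|+\sum_{j\ne i}\|W_{ij}\|\le\eta\,\underline w$$

for all $i$, where $\eta<1$. Then the equilibrium $(P_iu_i^*,u_i^*)_{i\le N}$ is FxTS. Its settling time has a bound depending only on $D_\beta,\ell,\eta,\underline w,\overline w,\xi_1,\xi_2$, and not on $N$. □

*Proof.* Let $\tilde x_i=x_i-P_iu_i^*$ and $\tilde u_i=u_i-u_i^*$. Optimality gives $\mathcal F_i=P_i^\top Q_i\tilde x_i+\sum_jW_{ij}\tilde u_j$. Put $\lambda=(1+\eta)/2$ and $\delta=(1-\eta/\lambda)\underline w$. If

$$|\tilde u_i|>\lambda\max\Big\{|\tilde x_i|/\ell,\ \max_{j\ne i}|\tilde u_j|\Big\},$$

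then $|\mathcal F_i-W_{ii}\tilde u_i|\le(\eta/\lambda)\underline w|\tilde u_i|$. Hence $\tilde u_i^\top\mathcal F_i\ge\delta|\tilde u_i|^2$ and $\delta|\tilde u_i|\le|\mathcal F_i|\le2\overline w|\tilde u_i|$. It follows that

$$\frac d{dt}|\tilde u_i|\le-\Psi(|\tilde u_i|),\qquad\Psi(s)=\delta(2\overline w)^{-\xi_1}s^{1-\xi_1}+\delta^{1-\xi_2}s^{1-\xi_2}.$$

The $2N$ plants and controllers thus form an admissible network. The gain is $\ell s$ from a controller to its plant, $\lambda s/\ell$ in the opposite direction, and $\lambda s$ between controllers.

Along a walk of length $K$, the factors $\ell$ and $1/\ell$ alternate, and at least $(K-1)/2$ edges enter controllers. So $\gamma_\pi(s)\le\max\{\ell,1/\ell\}\lambda^{(K-1)/2}s$. Corollary 1 applies, with $D\le D_\beta+\int_0^\infty ds/\Psi(s)$. ∎

## V. Conclusion

We characterized the max-form FxT ISS estimates that guarantee fixed-time stability of a network. The characterization covers finite networks, and countable networks with finite neighborhoods that satisfy (U). The small-gain condition must be supplemented by $\Lambda<\infty$, and $\Lambda$ determines the worst-case settling time within a factor of four. The best constant in (5) and an exact criterion for estimates in sum form are not determined here.

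## References

[1] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 2106–2110, 2012.

[2] F. Lopez-Ramirez, D. Efimov, A. Polyakov, and W. Perruquetti, "Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches," *Systems & Control Letters*, vol. 144, 104775, 2020.

[3] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, pp. 95–120, 1994.

[4] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "An ISS small gain theorem for general networks," *Math. Control Signals Systems*, vol. 19, pp. 93–122, 2007.

[5] A. Mironchenko, C. Kawan, and J. Glück, "Nonlinear small-gain theorems for input-to-state stability of infinite interconnections," *Math. Control Signals Systems*, vol. 33, 2021.

[6] C. Kawan, A. Mironchenko, and M. Zamani, "A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 1447–1462, 2023.

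[7] Y. Hong, Z.-P. Jiang, and G. Feng, "Finite-time input-to-state stability and applications to finite-time control design," *SIAM J. Control Optim.*, vol. 48, pp. 4395–4418, 2010.

[8] H. Li, T. Liu, and Z.-P. Jiang, "A Lyapunov-based small-gain theorem for a network of finite-time input-to-state stable systems," *IEEE Trans. Autom. Control*, vol. 69, pp. 1052–1059, 2024.

[9] S. S. Pavlichkov, "A small gain theorem for finite-time input-to-state stability of infinite networks and its applications," *Visnyk V. N. Karazin Kharkiv Natl. Univ., Ser. Math. Appl. Math. Mech.*, vol. 94, pp. 40–59, 2021.

[10] M. Tang, M. Krstic, and J. Poveda, "A Lyapunov-based small-gain theorem for fixed-time stability," arXiv:2511.23474, 2025.

[11] M. Tang, M. Krstic, and J. I. Poveda, "A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games," arXiv:2512.21314, 2025.

[12] S. Rubaiyat and J. I. Poveda, "Fixed-time ISS for interconnected discrete-time systems," Parts I and II, arXiv:2610.00657 and arXiv:2610.00660, 2026.

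[13] K. Zimenko, D. Efimov, A. Polyakov, and X. Ping, "On small-gain theorem for interconnected finite/fixed-time input-to-state stable systems," in *Proc. 63rd IEEE Conf. Decision and Control*, 2024, pp. 4368–4372.

[14] M. Chrobak and C. Kenyon-Mathieu, "Competitiveness via doubling," *ACM SIGACT News*, vol. 37, no. 4, 2006.

## Appendix

Throughout, we assume that an admissible network exists.

**Lemma 2.** Let $y>z>0$. Suppose that a solution of subsystem $i$ of an admissible network has $v_i(s)\le y$, that $g_i\le z$ from time $s$ on, and that $\chi(|u_i|_\infty)\le z$. Then $v_i(t)\le z$ for $t\ge s+\tau_i(y,z)$. Moreover, $\tau_i(y,z)>0$. □

*Proof.* Take a chain $y=r_0>\dots>r_K=z$. By time invariance, (2) can be restarted at any instant. Induction gives $v_i(t)\le r_k$ for $k\ge1$ and $t\ge s+\sum_{l=1}^k\tau_i^0(r_{l-1},r_l)$. The first claim follows by taking the infimum over chains and using continuity of $v_i$.

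With all inputs zero, Peano's theorem gives a solution with $v_i(0)=y$. If $\tau_i(y,z)=0$, the first claim would give $y\le z$. ∎

**Lemma 3.** Suppose that (SG) holds.

1. Every closed walk of positive length has $\gamma_\pi(s)<s$ for $s>0$. Its gain is at most that of some simple cycle with the same base node.
2. If $\mathcal I$ is finite, then (U) holds.
3. If (U) holds, then so does (6).

Conversely, if $\mathcal I$ is finite and all simple cycles have $\gamma_\pi(s)<s$ for $s>0$, then (SG) holds. □

*Proof.* Suppose a simple cycle has $\gamma_\pi(s)\ge s>0$. Assign the successive images of $s$ to its nodes and zero to the other nodes. This vector violates (SG). Hence simple cycles have gains below the identity, and deleting one from a walk increases the gain. Repeated deletion proves item 1. It also proves item 2, since a finite graph has finitely many walks without repeated nodes.

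Splitting off the last edge of a walk gives $m^{n+1}(r)=\Gamma(m^n(r))$. The sequence $m^n(r)$ is nonincreasing and bounded by $\omega(r)$. As each $\mathcal N_i$ is finite, its componentwise limit is a fixed point of $\Gamma$. By (SG) this limit is zero.

For the converse, let $z\le\Gamma(z)$ with some $z_i>0$. Starting at $i$, pass to a maximizing neighbor until a node $j$ repeats. This produces a simple cycle with $\gamma_\pi(z_j)\ge z_j>0$. ∎

**Clock coordinates.** The last two lemmas share a construction. Fix a node $i$ and drop its index. Let $(\zeta_k)_{k\ge1}$ enumerate the positive rationals, and put

$$H(r)=\sum_k2^{-k}\tau(\max\{r,\zeta_k\},\zeta_k).$$

The sum is finite because $\tau$ is bounded. Lemmas 1 and 2 give

$$
0<H(r)-H(r')\le\tau(r,r')\qquad(r>r'>0). \tag{15}
$$

Given a strictly increasing $F:(0,\infty)\to\mathbb R$, define $w(c)=\inf\{r:F(r)\ge c\}$ on $J=(F(0^+),F(\infty))$. Then $w(F(r))=r$. Thus $w$ is nondecreasing and onto $(0,\infty)$, hence continuous.

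Given also a continuous $\bar\nu:(0,\infty)\to[1,\infty)$, choose a $C^1$ bijection $X:J\to(0,\infty)$ with $X'>0$ such that

$$
\frac w2<X<2w\ \text{ wherever }w\ge\frac1i,\qquad X'(c)\,\bar\nu(w(c))\to0\ \text{ as }c\to\inf J. \tag{16}
$$

To obtain $X$, first approximate $w$ on $\{w\ge1/i\}$ by a smooth function with positive derivative. Then extend that derivative to the left as a positive continuous function with the required integral and sufficiently fast decay. By a small local modification, we may instead make $X'$ vanish at exactly one prescribed point.

The subsystem will have a scalar state $x$, with *clock* $c=X^{-1}(|x|)$ for $x\ne0$. Set $V(x)=w(c)$ and $V(0)=0$. This function is continuous, positive definite, nondecreasing in $|x|$, and unbounded.

By (16), for each $\delta>0$, all but finitely many $V_i$ lie between $|x|/2$ and $2|x|$ wherever $V_i\ge\delta$. Therefore $\sup_iV_i$ is finite and tends to zero at the origin, while $\inf_iV_i$ is positive away from the origin and unbounded. This gives item 1 of Assumption 1.

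Our subsystems will not depend on $u$, and $|x|$ will be nonincreasing along their solutions. Write $G=\max_{[0,t]}g$. To verify (2), it suffices to show that

$$
G<r'<v(t)\ \text{ and }\ r>v(0)\quad\Longrightarrow\quad t<\tau(r,r'). \tag{17}
$$

Indeed, the conclusion gives $\beta(r,t)>r'$. If $v(t)>G$, letting $r\downarrow v(0)$ and $r'\uparrow v(t)$ yields $v(t)\le\beta(v(0),t)$. Note that, under the premise of (17), we have $v>g$ and $F(r')<c<F(r)$ throughout $[0,t]$.

**Lemma 4.** If (SG) fails, some admissible network has a nonzero equilibrium. □

*Proof.* Let $z\ge0$ be bounded and nonzero, with $z\le\Gamma(z)$. At node $i$ take $F=H/2$ and $\bar\nu=1$. If $z_i>0$, let $X'$ vanish exactly at $F(z_i)$. Define

$$\dot x=-\operatorname{sgn}(x)\big(X'(c)+\max\{0,V(x)-g\}\big),$$

with $\dot x=0$ at $x=0$. The right side is continuous by (16).

While $v>g$, the clock decreases strictly, and $\dot c\le-1$ except possibly at one instant. The premise of (17) therefore gives $t\le F(r)-F(r')<\tau(r,r')$. So the network is admissible.

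Take $x_i=X_i(F_i(z_i))$ if $z_i>0$, and $x_i=0$ otherwise. This state is bounded and has $V_i=z_i\le g_i$ for all $i$. It is an equilibrium. ∎

**Lemma 5.** Assume (SG). Let $(\mathcal D_m)$ be a finite or countable family of strict descents. Suppose that, at each node, the intervals of all its stages are pairwise disjoint and locally finite in $(0,\infty)$. Let $\kappa_m>0$ satisfy $\sum_m\kappa_m<1$. Then there is an admissible network that has, for each $m$, a solution with $u=0$ and settling time at least $\kappa_m\operatorname{cost}(\mathcal D_m)$. □

*Proof.* *Construction.* Fix a node, and let $e$ range over its stages, with intervals $[z_e,y_e]$. We use the following notation:

- $\kappa_e$ is the weight of the descent containing $e$.
- $e^+$ is the next stage of that descent at the same node, if there is one. By (4) and Lemma 3, $y_{e^+}<z_e$.
- If $e$ is not the first stage of its descent, $h_e>y_e$ is the right side of (3). We then pick $\hat y_e$ with $y_e<\hat y_e<\min\{2y_e,h_e\}$.

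Choose $\varepsilon>0$ with $2\varepsilon+\sum_m\kappa_m<1$, and $B_e\ge1$ with $\sum_e1/B_e\le\varepsilon$. Put

$$F_e(r)=\tau\big(\min\{y_e,\max\{r,z_e\}\},z_e\big),\qquad F=\varepsilon H+\sum_e\kappa_e\big(F_e-F_e(1)\big).$$

The sum is locally finite, and $F$ is strictly increasing. By Lemma 1, $0\le F_e(r)-F_e(r')\le\tau(r,r')$ for $r>r'$. Let $J_e=[F(z_e),F(y_e)]$. Its length is at least $\kappa_e\tau(y_e,z_e)$.

The clock speed will be a product $\nu=\nu_1\nu_2$ on $(0,\infty)\times[0,\infty)$. The first factor makes the node wait for its predecessor. The sets

$$\{(r,g):r\ge g\}\qquad\text{and}\qquad\bigcup_e[y_e,\hat y_e]\times[h_e,\infty)$$

are disjoint and relatively closed, where the union omits first stages. Choose a continuous $\nu_1$ with values in $[0,1]$ that equals $1$ on the first set and $0$ on the second.

The second factor accelerates a stage when the input is already low. For each $e$ with a successor, choose continuous functions $\varphi_e,\psi_e$ with values in $[0,1]$ such that:

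- $\varphi_e=1$ on $[z_e,y_e]$, $\varphi_e=0$ on the other stage intervals, and the supports of the $\varphi_e$ are locally finite;
- $\psi_e=1$ on $[0,y_{e^+}]$ and $\psi_e=0$ on $[h_{e^+},\infty)$.

Set $\nu_2(r,g)=1+\sum_eB_e\varphi_e(r)\psi_e(g)$ and $\bar\nu=1+\sum_eB_e\varphi_e$. Define

$$\dot x=-\operatorname{sgn}(x)\,X'(c)\,\nu(V(x),g),$$

with $\dot x=0$ at $x=0$. The right side is continuous by (16). Away from the origin, $\dot c=-\nu(w(c),g)$.

*Admissibility.* Assume the premise of (17), and let $\Delta$ denote the increment of a function over $[r',r]$. Call $e$ *fast* if $e^+$ exists and $y_{e^+}\ge G$.

During $[0,t]$ we have $\nu_1=1$. So the clock speed is at least $1$, and it is at least $B_e$ on $J_e$ when $e$ is fast. The set $J_e\cap[F(r'),F(r)]$ has length at least $\kappa_e\Delta F_e$. Hence

$$
\begin{aligned}
t&\le\Delta F-\sum_{e\text{ fast}}\Big(1-\frac1{B_e}\Big)\kappa_e\Delta F_e\\
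&=\varepsilon\Delta H+\sum_{e\text{ fast}}\frac{\kappa_e\Delta F_e}{B_e}+\sum_{e\text{ not fast}}\kappa_e\Delta F_e.
\end{aligned}
$$

Stages with $y_e\le G$ have $\Delta F_e=0$. Among the stages of one descent at this node with $y_e>G$, all but the last are fast. Thus each descent contributes at most one nonzero term to the final sum. With (15), we obtain

$$t\le\Big(2\varepsilon+\sum_m\kappa_m\Big)\tau(r,r')<\tau(r,r').$$

This proves (17).

*Slow solutions.* Fix $m$ and index the stages of $\mathcal D_m$ by $n=0,\dots,K$. Start each of its nodes at a level above all the $y_n$ and $h_n$, and keep all other nodes at zero. This is a finite-dimensional continuous system whose components are nonincreasing in absolute value. It therefore has a solution on $[0,\infty)$.

Let $s_n\in[0,\infty]$ be the first time at which the clock of node $i_n$ reaches $F_{i_n}(z_n)$, and put $s_{-1}=0$.

For $n\ge1$ and $t\le s_{n-1}$, we have $v_{i_{n-1}}\ge z_{n-1}$, and hence $g_{i_n}\ge h_n$. During this time the clock speed of $i_n$ vanishes on $[F_{i_n}(y_n),F_{i_n}(\hat y_n)]$. Its clock therefore stays above $F_{i_n}(y_n)$. In particular, $s_n\ge s_{n-1}$.

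If stage $n$ has a successor $n'$ at the same node, then $s_n\le s_{n'-1}$. So $g_{i_n}\ge h_{n'}$ until time $s_n$, and the corresponding function $\psi_e$ vanishes during that time. Thus, with or without a successor, the clock crosses the interval $J_e$ of stage $n$ at speed at most one, starting no earlier than $s_{n-1}$. We conclude that

$$s_n\ge s_{n-1}+\kappa_m\tau_{i_n}(y_n,z_n).$$

Summing gives $s_K\ge\kappa_m\operatorname{cost}(\mathcal D_m)$, and the state is nonzero before time $s_K$. ∎
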